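\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Gaussian Relay Channels with Correlated Noises: Exact Capacity above 1.15 Bits When the Relay Hears Only Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian relay channels in which the noises at the relay and the destination are correlated. Suppose first that the source-relay gain is zero, so that the relay can help only through the correlation. We prove that Compress-and-Forward (CF) achieves the full-duplex capacity whenever its rate is at least $1.15$ bits per channel use. This covers every correlation coefficient in $(-1,1)$ and every relay power once the direct-link SNR is at least $5.94$ dB. The rate threshold, $1.149\ldots$ bits, cannot be lowered, and below it CF is within $0.13$ bit of capacity. Under similar conditions we obtain the capacity with a half-duplex relay and with a digital relay link. The latter result proves the Gaussian case of a conjecture of Ahlswede and Han in this range of rates. For an arbitrary source-relay gain and a CF rate above the threshold, the full-duplex capacity exceeds the CF rate by at most $4.4$ times the square root of the source-relay SNR. This determines the limiting capacity under strong common interference, with relay power growing in proportion, when the limiting CF rate is above the threshold. The converses rest on a sharp bound on the mutual information across any additive noise in terms of its Fisher information, which we prove with a pair of coupled Langevin diffusions.
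\end{abstract}

\section{Introduction}\label{sec_intro}
The relay channel goes back to van der Meulen~\cite{vdm}. Cover and El Gamal~\cite{ceg} gave the cut-set upper bound and the Decode-and-Forward (DF) and Compress-and-Forward (CF) schemes, and found the capacity of degraded and reversely degraded channels. For Gaussian channels the cut-set bound is now known to be loose~\cite{wbo,egn,gk}, and the capacity is open in general.

Zhang, Jiang, Goldsmith and Cui~\cite{zjgc} considered Gaussian relay channels whose two noises have an arbitrary correlation coefficient $\rho_z$, as happens under common interference. They computed the DF, CF and amplify-and-forward rates, showed that the last two can benefit from the correlation, and identified the capacity at the values of $\rho_z$ that make the channel degraded or reversely degraded. At those values the optimal scheme makes no use of the correlation. Zhou and Yu~\cite{zy} showed that CF is within $\frac12\log_2 3$ bits of capacity for every $\rho_z$. Exact results in which the correlation is used are known for fully correlated noises and a digital relay link~\cite{kim,blm,gdy}, where the cut-set bound is tight. These works leave open how much a partial correlation is worth.

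The question takes its purest form when the relay does not hear the source, since the entire gain from relaying is then due to the correlation. With a digital relay link, this is a channel whose receiver is given a rate-limited description of the state. Ahlswede and Han~\cite{ah} conjectured in 1983 that compression with binning is optimal for such channels. The conjecture holds for deterministic channels~\cite{kim} and modulo-sum channels~\cite{ary}. General upper bounds appear in~\cite{tu,egn}, and~\cite{egn} treats the Gaussian case explicitly, but we know of no matching converse for $0<|\rho_z|<1$. The full-duplex problem is harder. There the relay transmits in the band of the source, so it can also filter and reshape the noise at the destination.

In this paper, we determine the capacity of these channels, in full-duplex mode, in half-duplex mode and with a digital link, when the relevant signal-to-noise ratios (SNRs) are at least $x_0=3.921\ldots$. CF is optimal. The capacity is strictly below the cut-set bound whenever $0<|\rho_z|<1$ and the relay has a nonzero link to the destination. We also show that $x_0$ is the smallest constant for which the full-duplex statement holds. When the relay does hear the source, our result is approximate: above the same threshold, the gap between the full-duplex capacity and the CF rate vanishes with the source-relay SNR, uniformly in all other parameters. The uniformity matters, because near $\rho_z=\pm1$ even a very weak source-relay link can carry almost all of the rate.

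Our main tool bounds the mutual information across an additive noise by the input power and the Fisher information of the noise. Related inequalities of Efroimovich~\cite{efr} and of Aras, Lee, Pananjady and Courtade~\cite{alpc} need a smooth or log-concave input, and so do not apply to codebooks. Liu~\cite{liu} isolated the same tradeoff as a limiting form of the Gaussian Z-interference problem. He showed that Gaussian laws are suboptimal at low power and locally optimal at high power. Our bound is global and holds in every dimension. Its proof gives the destination side information that is useless when the noise is Gaussian, in the spirit of the smart genie of~\cite{av}. We produce it with a variant of the reflection coupling of diffusions~\cite{lr}, and analyze it through spectral measures, as is customary for reversible processes~\cite{kv}. The extension to a nonzero source-relay gain uses a form of the pinning argument~\cite{mon}.

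Section~\ref{sec_model} gives the channel models. Section~\ref{sec_main} contains the bounds and the capacity results. Section~\ref{sec_power} treats power allocation, Section~\ref{sec_num} gives numerical values, and Section~\ref{sec_concl} concludes. The diffusion argument is in the appendices.

\section{Channel Model}\label{sec_model}
We use the models of~\cite{zjgc}. The gains $h_{21},h_{31},h_{32}$ are nonnegative. The noise pairs $(Z_1(i),Z(i))$ are i.i.d., zero-mean and jointly Gaussian, with variances $N_1,N$ and correlation coefficient $\rho_z\in(-1,1)$. Power constraints are averaged over time, the message and the noise.

\subsection{Full-Duplex Mode}
The relay and the destination receive
\begin{align*}
Y_1(i)&=h_{21}X_1(i)+Z_1(i),\\
Y(i)&=h_{31}X_1(i)+h_{32}X_2(i)+Z(i).
\end{align*}
The relay input $X_2(i)$ is an arbitrary function of $Y_1(1),\ldots,Y_1(i-1)$. The source and relay powers are $P_1$ and $P_2$, and the capacity is $C_{\rm full}$.

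\subsection{Half-Duplex Mode and Digital Relay Link}
In half-duplex mode the relay listens during a fixed fraction $\alpha\in(0,1)$ of the channel uses, in which the source has power $P_1^{(1)}$. It transmits with power $P_2$ in the remaining uses, in which the source has power $P_1^{(2)}$. The capacity is $C_{\rm half}$.

With a digital relay link, $X_2$ is absent. The destination instead receives a function $M$ of the relay's $n$ observations that takes at most $2^{nR_0}$ values. The capacity is $C_{\rm dig}$.

\section{Capacity Upper Bounds and Achievable Rates}\label{sec_main}
As in~\cite{zjgc}, let $\Gamma(x)=\frac12\log_2(1+x)$ and
\[
\gamma_{21}=\frac{h_{21}^2}{N_1},\quad \gamma_{31}=\frac{h_{31}^2}{N},\quad \gamma_{32}=\frac{h_{32}^2}{N},\quad
\gamma_{21}'=\frac{(\sqrt{\gamma_{21}}-\rho_z\sqrt{\gamma_{31}})^2}{1-\rho_z^2}.
\]
Results are stated in bits. In the proofs we take $N_1=N=1$ and measure all information quantities, including $\Gamma$, in nats.

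Let $x_0\in(3.92,3.922)$ be the positive root of $(1+x)\ln(1+x)=2x$, and put $\theta=1/(1+x_0)$. Then $\ln(1/\theta)=2(1-\theta)$ and $\Gamma(x_0)=1.149\ldots$ bits. Define
\[
\Gamma^*(x)=\begin{cases}\Gamma(x_0)\sqrt{x/x_0}, & 0\le x\le x_0,\\ \Gamma(x), & x\ge x_0.\end{cases}
\]
The function $y\mapsto\Gamma^*(y^2)$ is the least concave majorant of $y\mapsto\Gamma(y^2)$ on $y\geq 0$. Its slope is at most $\sqrt{\theta(1-\theta)}<0.403$ nats. The difference $\Gamma^*-\Gamma$ is largest at $x=1/x_0$, where it equals $\theta+\frac12\ln(1-\theta)$ nats, which is less than $0.13$ bit.

\subsection{Compress-and-Forward}
Put
\[
F(S,S',Q)=S+\frac{S'Q}{1+S+S'+Q},
\]
and define the effective SNRs
\begin{align*}
S_{\rm full}&=F\big(\gamma_{31}P_1,\ \gamma_{21}'P_1,\ \gamma_{32}P_2\big),\\
S_{\rm dig}&=F\big(\gamma_{31}P_1,\ \gamma_{21}'P_1,\ Q_{\rm dig}\big), & Q_{\rm dig}&=(1+\gamma_{31}P_1)(2^{2R_0}-1),\\
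S_{\rm half}&=F\big(\gamma_{31}P_1^{(1)},\ \gamma_{21}'P_1^{(1)},\ Q_{\rm half}\big), & Q_{\rm half}&=(1+\gamma_{31}P_1^{(1)})\Big[\Big(1+\tfrac{\gamma_{32}P_2}{1+\gamma_{31}P_1^{(2)}}\Big)^{\frac{1-\alpha}{\alpha}}-1\Big].
\end{align*}
The following rates are known. They come from~\cite[Theorem 6]{ceg} with Gaussian inputs and Gaussian quantization. The first two are~\cite[Propositions 5 and 6]{zjgc}, rewritten in terms of $\gamma_{21}'$.

\begin{Proposition}[\textbf{Achievable rates for CF}]\label{prop_cf}
We have $C_{\rm full}\ge\Gamma(S_{\rm full})$, $C_{\rm half}\ge\alpha\Gamma(S_{\rm half})+(1-\alpha)\Gamma(\gamma_{31}P_1^{(2)})$, and $C_{\rm dig}\ge\Gamma(S_{\rm dig})$.
\end{Proposition}

Each of our converses produces two bounds that depend on an unknown number $\omega\ge1$. We combine them through
\begin{equation}\label{eq_cross}
\min\Big\{\Gamma^*\big(S+S'(1-1/\omega)\big),\ \Gamma(S+Q)-\tfrac12\ln\omega\Big\}\le\Gamma^*\big(F(S,S',Q)\big).
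\end{equation}
To see this, note that the first term is nondecreasing in $\omega$ and the second is decreasing. At $\omega=1+Q/(1+S+S')$ they equal $\Gamma^*(F)$ and $\Gamma(F)$, respectively.

\subsection{An Upper Bound for Arbitrary Additive Noise}
For a random vector $W\in\mathbb{R}^n$ with density $p$, let $J_i=\E[(\partial_i\ln p(W))^2]$ be its Fisher information in coordinate $i$. A bar denotes the average over coordinates.

\begin{Theorem}[\textbf{Mutual information and Fisher information}]\label{thm_fisher}
Let $X$ and $W$ be independent square-integrable random vectors in $\mathbb{R}^n$, with $\E X_i^2\le p_i$ and $J_i<\infty$ for all $i$. Then
\begin{equation}\label{eq_fisher}
I(X;X+W)\le\sum_{i=1}^n\Gamma^*(p_iJ_i)\le n\,\Gamma^*(\bar p\,\bar J).
\end{equation}
\end{Theorem}

The coordinates of $W$ need not be independent. The proof uses the following proposition, which is established in Appendix~\ref{app_A}. Call $W$ \emph{regular} if it is the sum of a bounded vector and an independent nondegenerate Gaussian vector.

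\begin{Proposition}[\textbf{Side information on the noise}]\label{prop_genie}
If $W$ is regular, there are a random vector $\hat W$, jointly distributed with $W$, and numbers $d_i,\ell_i$ such that
\[
\E(W_i-\hat W_i)^2\le d_i,\qquad h(W|\hat W)\ge\frac n2\ln(2\pi e)+\frac12\sum_i\ell_i ,
\]
where the entropy is in nats, and each triple $(d,\ell,J)=(d_i,\ell_i,J_i)$ satisfies
\begin{equation}\label{eq_triple}
\ell\le\ln d,\qquad \theta(d-1)-\ell\le(1-\theta)(J-1).
\end{equation}
\end{Proposition}

Call a pair of positive numbers $(P,J)$ \emph{balanced} if $J=\min\{1,P/x_0\}$. Multiplying a signal and its noise by $c$ changes $(P,J)$ into $(c^2P,J/c^2)$, so every pair can be balanced by scaling.

\begin{Lemma}\label{lem_bal}
If $(d,\ell,J)$ satisfies \eqref{eq_triple} and $(P,J)$ is balanced, then $\frac12[\ln(P+d)-\ell]\le\Gamma^*(PJ)$, in nats.
\end{Lemma}
\begin{proof}
Suppose that $J=1$ and $P\ge x_0$. Then $\theta(d-1)\le\ell\le d-1$, so $d\ge1$. Hence
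\[
\ln(P+d)\le\ln(1+P)+\frac{d-1}{1+P}\le\ln(1+P)+\theta(d-1)\le\ln(1+P)+\ell .
\]
Otherwise $P=x_0J$ and $J<1$. The tangent bound $\ln(P+d)\le\ln(1/\theta)+\theta(P+d)-1$ and \eqref{eq_triple} give
\[
\ln(P+d)-\ell\le\theta P+(1-\theta)J=2(1-\theta)J=2\Gamma^*(PJ).\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem_trunc}
Let $W=W^0+G$, where $G$ is nondegenerate Gaussian and independent of the square-integrable pair $(X,W^0)$. Let $W^{[K]}=W^0\mathbf 1\{\|W^0\|\le K\}+G$, which is regular. As $K\to\infty$, the quantities $J_i$, $h(W^{[K]})$ and $h(X+W^{[K]})$ converge to those of $W$.
\end{Lemma}
\begin{proof}
The densities are uniformly bounded, converge pointwise and have bounded second moments, so the entropies converge. Let $g$ be the density of $G$ and $p_K$ that of $W^{[K]}$. By the Cauchy--Schwarz inequality, $(\partial_ip_K)^2/p_K$ is at most the convolution of $(\partial_ig)^2/g$ with the law of the truncated $W^0$. Both functions converge pointwise, and the integral of the second equals $\int(\partial_ig)^2/g$ for all $K\le\infty$. Generalized dominated convergence gives the claim for $J_i$.
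\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_fisher}]
Adding a small independent Gaussian vector to $W$ does not increase any $J_i$, and mutual information is lower semicontinuous. By this and Lemma~\ref{lem_trunc}, we may assume that $W$ is regular. We may also assume that all $p_i>0$, and we scale each coordinate so that $(p_i,J_i)$ is balanced. Take $\hat W$ from Proposition~\ref{prop_genie}, with $(W,\hat W)$ independent of $X$. Then
\[
I(X;X+W)\le h(X+W|\hat W)-h(W|\hat W)\le\frac12\sum_i\big[\ln(p_i+d_i)-\ell_i\big],
\]
and Lemma~\ref{lem_bal} gives the first inequality. The second follows because $\Gamma^*(y^2)$ is concave and increasing in $y$, and $\frac1n\sum_i\sqrt{p_iJ_i}\le\sqrt{\bar p\bar J}$.
\end{proof}

\begin{Remark}
Both branches of the bound $n\Gamma^*(\bar p\bar J)$ are sharp. If $\bar p\bar J\ge x_0$, white Gaussian $X$ and $W$ give equality. If $\bar p\bar J<x_0$, the bound is approached as $n\to\infty$ by Gaussian vectors that concentrate both the power and the Fisher information on a fraction $\sqrt{\bar p\bar J/x_0}$ of the coordinates.
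\end{Remark}

\subsection{Capacity When the Relay Hears Only Noise}
When $\gamma_{21}=0$, the relay signal and the destination noise together form an additive noise $W$ that is independent of the codeword. By Theorem~\ref{thm_fisher}, a large rate requires $W$ to have a large Fisher information. The next lemma will show that this forces the entropy of $W$ to be large, which in turn limits the rate. It is a form of Stam's inequality~\cite{stam}. Put
\[
j(\omega)=\frac{1-\rho_z^2/\omega}{1-\rho_z^2},\qquad\text{so that}\qquad \gamma_{31}\,j(\omega)=\gamma_{31}+\gamma_{21}'(1-1/\omega)\ \text{ if }\gamma_{21}=0 .
\]

\begin{Lemma}\label{lem_stam}
Let $W$ be formed by adding $\sqrt{1-\rho_z^2}\,G$ to $k$ coordinates of a random vector that is independent of $G\sim\mathcal N(0,I_k)$. If $I(G;W)\le\frac k2\ln(\omega/\rho_z^2)$ nats, then the average $J$ of $J_i$ over these coordinates is at most $j(\omega)$. For $\rho_z=0$ no hypothesis on $I(G;W)$ is needed.
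\end{Lemma}
\begin{proof}
Since $\E[G_i|W]=-\sqrt{1-\rho_z^2}\,\partial_i\ln p(W)$, the mean square error per coordinate in estimating $G$ from $W$ is $1-(1-\rho_z^2)J$. By the maximum entropy property of the Gaussian law, this error is at least $e^{-2I(G;W)/k}\ge\rho_z^2/\omega$.
\end{proof}

The same proof applies conditionally on side information, with $J$ averaged over that information. From now on, symbols without a time index denote vectors over a block. We write $Z=\rho_zZ_1+\sqrt{1-\rho_z^2}\,G$, with $G$ standard Gaussian and independent of $Z_1$ and the message, and we put $U=h_{32}X_2$. By Fano's inequality it suffices to bound the mutual information between the codeword and the destination's observations.

\subsubsection{Full-Duplex Mode}
\begin{Theorem}[\textbf{Capacity with full-duplex}]\label{thm_full}
Let $\gamma_{21}=0$. Then $\Gamma(S_{\rm full})\le C_{\rm full}\le\Gamma^*(S_{\rm full})$. If $S_{\rm full}\ge x_0$, and in particular if $\gamma_{31}P_1\ge x_0$, then
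\begin{equation}\label{eq_cap}
C_{\rm full}=\Gamma\left(\gamma_{31}P_1+\frac{\rho_z^2\,\gamma_{31}P_1\,\gamma_{32}P_2}{\gamma_{31}P_1+(1-\rho_z^2)(1+\gamma_{32}P_2)}\right).
\end{equation}
\end{Theorem}
\begin{proof}
Fix a code of length $n$. Let $X=h_{31}X_1$ and $W=U+Z$, so that $Y=X+W$ with $X$ independent of $W$. Define $\omega$ by $h(W)=\frac n2\ln(2\pi e\,\omega)$.

The symbol $U(i)$ depends only on past noise samples. Expanding by the chain rule and conditioning each term on these samples gives
\begin{equation}\label{eq_causal}
h(W)\ge\frac n2\ln(2\pi e),\qquad h(W|G)=h(U+\rho_zZ_1)\ge\frac n2\ln(2\pi e\rho_z^2).
\end{equation}
Hence $\omega\ge1$ and $I(G;W)\le\frac n2\ln(\omega/\rho_z^2)$. By Lemma~\ref{lem_stam} and Theorem~\ref{thm_fisher},
\[
\tfrac1nI(X;Y)\le\Gamma^*\big(\gamma_{31}P_1\,j(\omega)\big).
\]
For each $i$, the variables $X(i)$, $U(i)$ and $Z(i)$ are independent. Therefore
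\[
\tfrac1nI(X;Y)=\tfrac1n\big[h(Y)-h(W)\big]\le\Gamma(\gamma_{31}P_1+\gamma_{32}P_2)-\tfrac12\ln\omega .
\]
The upper bound now follows from \eqref{eq_cross}. The lower bound is Proposition~\ref{prop_cf}, and the argument of $\Gamma$ in \eqref{eq_cap} is $S_{\rm full}$.
\end{proof}

\begin{Remark}
With $\gamma_{21}=0$ the two inputs are independent, and the cut-set bound over independent inputs is $\Gamma(\gamma_{31}P_1+\min\{\gamma_{21}'P_1,\gamma_{32}P_2\})$. The capacity \eqref{eq_cap} is strictly smaller whenever $\rho_z\ne0$ and $\gamma_{32}P_2>0$. For $\gamma_{32}P_2>0$ it is also strictly increasing in $|\rho_z|$. The benefit of negative correlation, shown for the CF rate in~\cite[Theorem 2]{zjgc}, thus holds here for the capacity itself.
\end{Remark}

\subsubsection{Half-Duplex Mode and Digital Relay Link}
\begin{Theorem}[\textbf{Capacity with half-duplex or a digital link}]\label{thm_half}
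Let $\gamma_{21}=0$. Then
\[
C_{\rm half}\le\alpha\Gamma^*(S_{\rm half})+(1-\alpha)\Gamma^*(\gamma_{31}P_1^{(2)}),\qquad C_{\rm dig}\le\Gamma^*(S_{\rm dig}).
\]
Hence CF achieves $C_{\rm half}$ if $S_{\rm half}\ge x_0$ and $\gamma_{31}P_1^{(2)}$ is either zero or at least $x_0$. It achieves $C_{\rm dig}$ if $S_{\rm dig}\ge x_0$, and in particular for all $\rho_z$ and $R_0$ if $\gamma_{31}P_1\ge x_0$.
\end{Theorem}
\begin{proof}
In half-duplex mode, the additive noise is $W=(Z^{(1)},U+Z^{(2)})$, where the superscripts denote the two phases. The vectors $Z_1$ and $G$ belong to the listening phase, and $U$ is a function of $Z_1$. Define $\omega\ge1$ by $h(W)=\frac n2\ln(2\pi e)+\frac{\alpha n}2\ln\omega$. For $\rho_z\neq0$,
\[
h(W|G)=h(\rho_zZ_1,\,U+Z^{(2)})=\frac n2\ln(2\pi e)+\frac{\alpha n}2\ln\rho_z^2 .
\]
By Lemma~\ref{lem_stam}, the average of $J_i$ over the first phase is at most $j(\omega)$. In the second phase $J_i\le1$, because $Z^{(2)}$ is independent of everything else. Use the first inequality of \eqref{eq_fisher} and average within each phase. This gives
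\[
\tfrac1nI(X_1;Y)\le\alpha\Gamma^*\big(\gamma_{31}P_1^{(1)}j(\omega)\big)+(1-\alpha)\Gamma^*(\gamma_{31}P_1^{(2)}).
\]
Bounding $h(Y)$ by the received powers gives
\[
\tfrac1nI(X_1;Y)\le\alpha\big[\Gamma(\gamma_{31}P_1^{(1)}+Q_{\rm half})-\tfrac12\ln\omega\big]+(1-\alpha)\Gamma(\gamma_{31}P_1^{(2)}),
\]
and \eqref{eq_cross} proves the first bound.

With a digital link, define $\omega\ge1$ by $H(M|Z)=\frac n2\ln\omega$. For $\rho_z\neq0$,
\[
I(G;Z|M)=h(Z|M)-h(\rho_zZ_1|M)=\frac n2\ln(\omega/\rho_z^2).
\]
Apply Theorem~\ref{thm_fisher} given each value of $M$. The concavity of $\Gamma^*$ and the conditional form of Lemma~\ref{lem_stam} yield $I(X_1;Y,M)=I(X_1;Y|M)\le n\Gamma^*(\gamma_{31}P_1j(\omega))$. Also,
\[
I(X_1;Y,M)=I(X_1;Y)+H(M|Y)-H(M|Z)\le n\big[\Gamma(\gamma_{31}P_1+Q_{\rm dig})-\tfrac12\ln\omega\big].
\]
Again \eqref{eq_cross} completes the proof.
\end{proof}

\subsubsection{Sharpness of the Threshold}
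\begin{Proposition}[\textbf{The constant $x_0$ cannot be lowered}]\label{prop_sharp}
For every $x\in(0,x_0)$ there is a full-duplex channel with $\gamma_{21}=0$, $S_{\rm full}>x$ and $C_{\rm full}>\Gamma(S_{\rm full})$.
\end{Proposition}
\begin{proof}
Write $S=\gamma_{31}P_1$ and $S'=\gamma_{21}'P_1$, and fix $Q=\gamma_{32}P_2\in(x,x_0)$. Let the source transmit during a fraction $t$ of each block, with power $P_1/t$. The relay uses a Gaussian code, which the destination decodes by treating the source as noise and then subtracts. This creates a digital link of rate $\Gamma(Q/(1+S/t))$. We use it for CF on the active part of the previous block.

Let $S\to0$ and $\rho_z^2\to1$ with $S'$ fixed, and put $Q_t=(1+Q)^{1/t}-1$. By Proposition~\ref{prop_cf}, the rate tends to
\[
t\,\Gamma\big(F(0,S'/t,Q_t)\big)=\Gamma(Q)-t\,\Gamma\Big(\frac{Q_t}{1+S'/t}\Big)=\Gamma(Q)-\frac{t^2Q_t}{2S'}+O(S'^{-2}).
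\]
The case $t=1$ is the limit of $\Gamma(S_{\rm full})$. The derivative of $t^2Q_t$ at $t=1$ is $2Q-(1+Q)\ln(1+Q)$, which is positive because $Q<x_0$. Choose $t$ slightly below $1$, then $S'$ large, then $S$ small. The rate then exceeds $\Gamma(S_{\rm full})$, while $S_{\rm full}$ is close to $Q$.
\end{proof}

\subsection{Nonzero Source-Relay Gain}
\begin{Theorem}[\textbf{Upper bound for an arbitrary source-relay gain}]\label{thm_weak}
For all gains, all powers and all $\rho_z\in(-1,1)$,
\[
\Gamma(S_{\rm full})\le C_{\rm full}\le\Gamma^*(S_{\rm full})+4.4\sqrt{\gamma_{21}P_1}\quad\text{bits}.
\]
\end{Theorem}

By Theorem~\ref{thm_full} we may assume that $a=\sqrt{\gamma_{21}P_1}>0$. Put $b=\sqrt{\gamma_{31}P_1}$ and $X=X_1/\sqrt{P_1}$. Then $\E\|X\|^2\le n$, $Y_1=aX+Z_1$ and $Y=bX+U+Z$.

Even for small $a$, the relay signal can be strongly correlated with the codeword, for example through a low-rate layer. We remove this correlation by conditioning. Let $\tilde Y_1,\tilde Y_2,\ldots$ be copies of $Y_1$ with the same $X$ and fresh independent noises, and let $\tilde Y^k$ denote the first $k$ of them. Then $I(X;\tilde Y^k)\le nka^2/2$.

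\begin{Lemma}\label{lem_pin}
Let $D$ be a function of $Y_1$ and of independent randomness, with $\E\|D\|^2\le nq$. For every real $c$ and $\eta>0$ there is an integer $0\le k<5/\eta$ such that
\[
\E\big\|c\,(X-\E[X|\tilde Y^k])+D\big\|^2\le n(1+\eta)(c^2+q).
\]
\end{Lemma}
\begin{proof}
Let $s_k=\frac1n\E\|\E[X|\tilde Y^k]\|^2$, a nondecreasing sequence in $[0,1]$. In the cross term we may replace $X$ by $\E[X|\tilde Y^k,Y_1]$. The left side is therefore at most
\[
n\Big[c^2(1-s_k)+q+2\sqrt{c^2q\,(s_{k+1}-s_k)}\Big].
\]
Put $y_k=c^2s_k+\eta(c^2+q)$. If the claim fails at $k$, then $y_k<2\sqrt{c^2q(s_{k+1}-s_k)}\le c^2+q$. In that case $y_{k+1}>y_k+y_k^2/(4q)$, and so
\[
\frac1{y_k}-\frac1{y_{k+1}}>\frac1{4q+y_k}\ge\frac1{5(c^2+q)}.
\]
Since $1/y_0\le1/(\eta(c^2+q))$, the claim fails for fewer than $5/\eta$ values of $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_weak}]
Write $Y=cX+W$, where $c=b-\rho_za$ and $W=U+\rho_zY_1+\sqrt{1-\rho_z^2}\,G$. Define $\omega$ by $h(W)=\frac n2\ln(2\pi e\,\omega)$. The two lower bounds in \eqref{eq_causal} hold conditionally on $X$, and hence unconditionally. Thus $\omega\ge1$ and $\bar J\le j(\omega)$. Since $W$ depends on $X$ only through $Y_1$,
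\begin{equation}\label{eq_dep}
I(X;Y)=h(Y)-h(W)+I(X;W)\le h(Y)-h(W)+n\Gamma(a^2).
\end{equation}
We bound $h(Y)-h(W)$ in two ways. Take $\eta=\sqrt5\,a$, so that $ka^2/2+\eta/2\le\sqrt5\,a$ for all $k<5/\eta$.

First, $h(Y)\le I(X;\tilde Y^k)+h(Y|\tilde Y^k)$. Apply Lemma~\ref{lem_pin} with coefficient $b$ and $D=U$, and note that $Z(i)$ is independent of $(X,\tilde Y^k,U(i))$. This gives
\begin{equation}\label{eq_w1}
\tfrac1n[h(Y)-h(W)]\le\Gamma(b^2+\gamma_{32}P_2)-\tfrac12\ln\omega+\sqrt5\,a .
\end{equation}

Second, we claim that
\begin{equation}\label{eq_w2}
\tfrac1n[h(Y)-h(W)]\le\Gamma^*(c^2\bar J)+\sqrt5\,a .
\end{equation}
This is trivial if $c=0$. Otherwise, by Lemma~\ref{lem_trunc} we may truncate $U+\rho_zY_1$, so that $W$ is regular and is still a function of $(Y_1,G)$. Scale $c$ and $W$ together so that $(c^2,\bar J)$ is balanced. Generate $\hat W$ from $W$ as in Proposition~\ref{prop_genie}. The conditions \eqref{eq_triple} are convex, so $(\bar d,\bar\ell,\bar J)$ satisfies them. As $\hat W$ and $\tilde Y^k$ are conditionally independent given $(X,W)$,
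\[
h(Y)\le I(W;\hat W)+I(X;\tilde Y^k)+h(Y|\hat W,\tilde Y^k).
\]
Choose $k$ by Lemma~\ref{lem_pin} with $D=W-\hat W$ and $q=\bar d$. Then
\[
\tfrac1n[h(Y)-h(W)]\le\tfrac12ka^2+\tfrac12\eta+\tfrac12\big[\ln(c^2+\bar d)-\bar\ell\,\big],
\]
and Lemma~\ref{lem_bal} proves \eqref{eq_w2}.

Finally, let $S'=\gamma_{21}'P_1$. We have $c^2/(1-\rho_z^2)=b^2+S'-a^2$ and $j(\omega)=\frac{1-1/\omega}{1-\rho_z^2}+\frac1\omega$. Hence
\[
c^2j(\omega)\le(b^2+S')\Big(1-\frac1\omega\Big)+\frac{(b+a)^2}{\omega}\le\Big(\sqrt{b^2+S'(1-1/\omega)}+a\Big)^2 .
\]
The slope bound on $\Gamma^*(y^2)$ gives $\Gamma^*(c^2\bar J)\le\Gamma^*(b^2+S'(1-1/\omega))+0.403a$, and also $\Gamma(a^2)\le0.403a$. Combining \eqref{eq_dep}--\eqref{eq_w2} with \eqref{eq_cross}, we get $\frac1nI(X;Y)\le\Gamma^*(S_{\rm full})+(\sqrt5+0.806)a$ nats. The last term is less than $4.4a$ bits.
\end{proof}

Theorem~\ref{thm_weak} applies to fixed nonzero gains when the correlation comes from a strong interferer.

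\begin{Corollary}[\textbf{Strong common interference}]\label{cor_int}
Let $Z_1=g_1T+\tilde Z_1$ and $Z=gT+\tilde Z$, where $g_1g\ne0$ and $T,\tilde Z_1,\tilde Z$ are independent Gaussian variables with variances $\nu,1,1$. Fix the gains and $P_1$, and let $P_2=\kappa\nu$. Put
\[
S'=\frac{(h_{21}g-h_{31}g_1)^2P_1}{g_1^2+g^2},\qquad Q=\frac{h_{32}^2\kappa}{g^2}.
\]
If $S'Q/(1+S'+Q)\ge x_0$, then $\displaystyle\lim_{\nu\to\infty}C_{\rm full}=\Gamma\Big(\frac{S'Q}{1+S'+Q}\Big)$.
\end{Corollary}
\begin{proof}
As $\nu\to\infty$ we have $\gamma_{21}\to0$, $\gamma_{31}\to0$, $\gamma_{21}'P_1\to S'$ and $\gamma_{32}P_2\to Q$. Apply Theorem~\ref{thm_weak}.
\end{proof}

In this limit the rates of DF and of direct transmission vanish. The cut-set bound tends to $\Gamma(\min\{S',Q\})$, which can exceed the limiting capacity by nearly half a bit.

\section{Optimal Power Allocation}\label{sec_power}
Consider full-duplex operation under a total power constraint $P_1+P_2\le P_t$. It is shown in~\cite[Theorem 6 and its proof]{zjgc} that $S_{\rm full}$ is concave along $P_1+P_2=P_t$, and its maximizer is given there in closed form. When the relay hears only noise, that allocation is optimal among all coding schemes.

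\begin{Theorem}[\textbf{Capacity under a total power constraint}]
Let $\gamma_{21}=0$ and $\gamma_{31}P_t\ge x_0$. The capacity is $\Gamma(\max S_{\rm full})$, where the maximum is over $P_1+P_2\le P_t$. It exceeds the direct-link capacity $\Gamma(\gamma_{31}P_t)$ if and only if
\[
\rho_z^2>\frac{1+\gamma_{31}P_t}{1+\gamma_{32}P_t}.
\]
\end{Theorem}
\begin{proof}
The proof of Theorem~\ref{thm_full} applies to each code with its own average powers, so the capacity is at most $\Gamma^*(\max S_{\rm full})$. Since $\max S_{\rm full}\ge\gamma_{31}P_t\ge x_0$, CF attains this bound. By concavity, the maximum exceeds $\gamma_{31}P_t$ exactly when moving power to the relay helps at $P_2=0$, that is, when
\[
\frac{\gamma_{21}'\gamma_{32}P_t}{1+(\gamma_{31}+\gamma_{21}')P_t}>\gamma_{31}.
\]
Substituting $\gamma_{21}'=\rho_z^2\gamma_{31}/(1-\rho_z^2)$ gives the stated condition.
\end{proof}

\section{Numerical Results}\label{sec_num}
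The table lists full-duplex values in bits for $\gamma_{21}=0$ and $\gamma_{31}P_1=\gamma_{32}P_2=4$. The cut-set bound is taken over independent inputs.
\begin{center}
\begin{tabular}{l|ccccc}
$\rho_z^2$ & $0$ & $0.2$ & $0.5$ & $0.8$ & $0.95$\\ \hline
Capacity \eqref{eq_cap} & $1.16$ & $1.22$ & $1.32$ & $1.46$ & $1.55$\\
Cut-set bound & $1.16$ & $1.29$ & $1.58$ & $1.58$ & $1.58$
\end{tabular}
\end{center}
At $\rho_z^2=0.5$, the correlation is worth $0.16$ bit, whereas the cut-set bound allows $0.42$ bit.

The CF rate is the same as that of an alternative channel with independent noises and source-relay gain $\gamma_{21}'$~\cite{zjgc}. This equivalence does not extend to capacity. At $\rho_z^2=0.8$ we have $\gamma_{21}'P_1=16$, and DF achieves $\Gamma(12)=1.85$ bits on the alternative channel.

\section{Conclusion}\label{sec_concl}
For a relay that hears only noise, we have shown that CF achieves capacity in full-duplex mode, in half-duplex mode and with a digital link, provided that the relevant SNRs are at least $x_0$. In full-duplex mode this threshold is sharp, and above it the gap to capacity for a general source-relay gain is at most $4.4\sqrt{\gamma_{21}P_1}$ bits. We have not determined the exact capacity below the threshold, where time sharing can help, or at a fixed positive source-relay SNR.

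\appendices
\section{Proof of Proposition~\ref{prop_genie}}\label{app_A}
We construct two dependent copies of $W$ and estimate one from the other. The copies are first separated by a Langevin diffusion. They are then driven for a short time by opposite Brownian motions. The two times are chosen so that the copies end up independent if $W$ is standard Gaussian.

\subsection{Construction}
Assume that $\E W=0$. Since $W$ is regular, $p$ is smooth and positive, and all derivatives of $\ln p$ of order at least two are bounded. Indeed, they are affine in the conditional cumulants of a bounded vector.

We use the following standard facts~\cite{bgl}. The equation $dL_t=\nabla\ln p(L_t)\,dt+\sqrt2\,dB_t$ has a unique strong solution, which is reversible with respect to $p$. Its semigroup on $L^2(p)$ is $e^{-tA}$, where $A=-\Delta-\nabla\ln p\cdot\nabla$ is self-adjoint, $\langle f,Af\rangle=\E\|\nabla f(W)\|^2$, and $\ker A$ consists of the constants. The coordinate function $\chi_i(w)=w_i$ satisfies $A\chi_i=-\partial_i\ln p$. The functions $e^{-tA}\chi_i$ are smooth, solve the backward equation, and have bounded gradients on bounded time intervals.

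Let $\sigma_i(du)$ be $u$ times the spectral measure of $A$ at $\chi_i$. Since $\langle\chi_i,A\chi_i\rangle=1$ and $\|A\chi_i\|^2=J_i$, the measure $\sigma_i$ is a probability measure on $(0,\infty)$ with mean $J_i$. For $f=\varphi(A)\chi_i$ and $g=\psi(A)\chi_i$,
\begin{equation}\label{eq_spec}
\langle f,g\rangle=\int\frac{\varphi\psi}{u}\,d\sigma_i,\qquad
\E\,\partial_if=\langle f,A\chi_i\rangle=\int\varphi\,d\sigma_i,\qquad
\E\|\nabla f\|^2=\int\varphi^2\,d\sigma_i .
\end{equation}

Put $m=1/(2\theta)$, and define $t_1,t_2>0$ by
\begin{equation}\label{eq_times}
e^{2t_2}=1+e^{-t_1},\qquad t_1+4t_2=m .
\end{equation}
In the first stage, run $L_t$ from $L_0\sim p$ until time $t_1$. In the second stage, start from $(V_0,V_0')=(L_{t_1},L_0)$ and, with a new Brownian motion, run
\[
dV_t=\nabla\ln p(V_t)\,dt+\sqrt2\,dB_t,\qquad dV_t'=\nabla\ln p(V_t')\,dt-\sqrt2\,dB_t
\]
until time $t_2$. Each of $V$ and $V'$ is a stationary Langevin diffusion. Define
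\[
r_t(u)=(1+e^{-ut_1})e^{-2ut}-1,\qquad r=r_{t_2},\qquad v(u)=\frac{1-r(u)^2}{u}.
\]
For a Gaussian $W$ of variance $1/u$, $r_t(u)$ is the correlation of the two copies and $v(u)$ is their final conditional variance. By \eqref{eq_times}, $r(1)=0$ and $v(0+)=1/\theta$.

We identify $W$ with $V_{t_2}$ and set $\hat W_i=(r(A)\chi_i)(V'_{t_2})$.

\subsection{Conditional Entropy}
\begin{Lemma}\label{lem_ent}
Let $d\Xi_t=\mu(\Xi_t)\,dt+\sqrt2\,\Sigma\,dB_t$, where $\Sigma$ is a constant matrix with $n$ columns and $\mu$ has bounded first and second derivatives. Let $\Xi_0$ have finite entropy and second moment. Let $\Phi_t$ be $\mathbb R^n$-valued $C^1$ functions, bounded together with their first derivatives and piecewise constant in $t$. Then
\[
h(\Xi_\tau)-h(\Xi_0)\ge\int_0^\tau\E\big[\dv\mu+2\dv(\Sigma\Phi_t)-\|\Phi_t\|^2\big](\Xi_t)\,dt .
\]
\end{Lemma}
\begin{proof}
Consider an Euler step $\Xi^+=\Xi+\delta\mu(\Xi)+\sqrt{2\delta}\,\Sigma\xi$, with $\xi$ standard Gaussian. For small $\delta$ the drift map is a diffeomorphism, and it changes the entropy by $\delta\,\E\dv\mu(\Xi)+O(\delta^2)$. Adding the noise increases the entropy by $I(\xi;\Xi^+)$. Compare the conditional law of $\xi$ with $\mathcal N(\sqrt{2\delta}\,\Phi(\Xi^+),I)$ and integrate by parts in $\xi$. This gives
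\[I(\xi;\Xi^+)\ge\E\big[\sqrt{2\delta}\,\xi\cdot\Phi(\Xi^+)-\delta\|\Phi(\Xi^+)\|^2\big]=\delta\,\E\big[2\dv(\Sigma\Phi)-\|\Phi\|^2\big](\Xi^+).
\]
Sum over the steps and let $\delta\to0$. The Euler scheme converges in $L^2$, and entropy is upper semicontinuous under $L^2$ convergence.
\end{proof}

We apply the lemma to pairs with both marginals equal to $p$, and with $\Phi_{t,i}(w,w')=f_{t,i}(w)-g_{t,i}(w')$. After writing $\E\,\partial_if=\langle f,A\chi_i\rangle$, the integrand is continuous in $f,g\in L^2(p)$, uniformly in $t$. The inequality therefore extends to all $f_{t,i},g_{t,i}$ that are continuous paths in $L^2(p)$. The multipliers $\varphi$ used below are $O(1+u)$, so they give such paths.

\emph{First stage.} For small $\delta$, Girsanov's theorem bounds the conditional divergence of $L_\delta$ from $\mathcal N(L_0,2\delta I)$ by $\frac\delta4\sum_iJ_i$. Also $\E\|L_\delta-L_0\|^2=2n\delta+O(\delta^2)$ by \eqref{eq_spec}. Hence $h(L_\delta|L_0)\ge\frac n2\ln(4\pi e\delta)-O(\delta)$.

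On $[\delta,t_1]$ take $\Xi_t=(L_t,L_0)$, $f_{t,i}=\varphi(A)\chi_i$ and $g_{t,i}=e^{-tA}f_{t,i}$, with $\varphi(u)=u/(1-e^{-2ut})$. Since $\E\,\partial_i^2\ln p=-J_i$, coordinate $i$ contributes to the integrand
\[
\int\Big[-u+2\varphi-\varphi^2\frac{1-e^{-2ut}}u\Big]d\sigma_i=\int\frac12\,\frac{\partial}{\partial t}\ln\frac{1-e^{-2ut}}u\,d\sigma_i .
\]
Integrate in $t$, use $(1-e^{-2u\delta})/u\le2\delta$, and let $\delta\to0$. We obtain
\begin{equation}\label{eq_stage1}
h(V_0|V_0')\ge\frac12\sum_i\int\ln\Big(2\pi e\,\frac{1-r_0^2}u\Big)d\sigma_i .
\end{equation}

\emph{Second stage.} For $f=\varphi(A)\chi_i$, write $f(V_t)=(e^{-tA}f)(V_0)+\zeta$ and $f(V_t')=(e^{-tA}f)(V_0')+\zeta'$. Both $\zeta$ and $\zeta'$ have zero mean given $(V_0,V_0')$, and both have variance $\int\varphi^2(1-e^{-2ut})u^{-1}d\sigma_i$. The Cauchy--Schwarz inequality gives
\[
\E f(V_t)f(V_t')\ge\int\frac{\varphi^2}u\big[e^{-u(t_1+2t)}-(1-e^{-2ut})\big]d\sigma_i=\int\frac{\varphi^2r_t}u\,d\sigma_i .
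\]
Take $\Xi_t=(V_t,V_t')$, $\Sigma=(I,-I)^{\sf T}$ and $f_{t,i}=g_{t,i}=\varphi(A)\chi_i$, with $\varphi=u/(1-r_t)$. Coordinate $i$ contributes at least
\[
\int\Big[-2u+4\varphi-2\varphi^2\frac{1-r_t}u\Big]d\sigma_i=\int\frac{2ur_t}{1-r_t}\,d\sigma_i=\int\frac12\,\frac\partial{\partial t}\ln(1-r_t^2)\,d\sigma_i ,
\]
where we used $\partial_tr_t=-2u(1+r_t)$. Integrate in $t$ and add \eqref{eq_stage1}. Since $h(V_t')$ is constant,
\[
h(W|\hat W)\ge h(V_{t_2}|V'_{t_2})\ge\frac n2\ln(2\pi e)+\frac12\sum_i\ell_i,\qquad \ell_i:=\int\ln v\,d\sigma_i .
\]

\subsection{Mean Square Error}
The function $r(A)\chi_i$ is a linear combination of functions $e^{-tA}\chi_i$. For $0<s\le t_2$, let
\[
H_s=\nabla\big(e^{-sA}\chi_i\big)(V_{t_2-s}),\qquad H_s'=\nabla\big(e^{-sA}r(A)\chi_i\big)(V'_{t_2-s}).
\]
By It\^o's formula, $\sqrt2H_s$ and $-\sqrt2H_s'$ are the integrands in the martingale representations of $W_i$ and $\hat W_i$ over the second stage. Thus
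\begin{equation}\label{eq_ito}
\E W_i\hat W_i=\int\frac{r\,e^{-u(t_1+2t_2)}}u\,d\sigma_i-2\int_0^{t_2}\E[H_s\cdot H_s']\,ds .
\end{equation}
Put $\beta_s(u)=(e^{-us}-e^{-s})/(1-e^{-s})$. Then $H_s$ is the sum of $e^{-s}$ times the $i$th unit vector and $(1-e^{-s})\nabla(\beta_s(A)\chi_i)(V_{t_2-s})$. We evaluate the contribution of the first part exactly. For the second we use $x\cdot y\le\frac12(\|x\|^2+\|y\|^2)$. By \eqref{eq_spec},
\begin{align*}
\E[H_s\cdot H_s']&\le\int\Big[e^{-s}re^{-us}+\frac{1-e^{-s}}2\big(\beta_s^2+r^2e^{-2us}\big)\Big]d\sigma_i\\
&=\int\Big[re^{-2us}+\frac{1-e^{-s}}2\big(\beta_s-re^{-us}\big)^2\Big]d\sigma_i .
\end{align*}
Define
\[
\varepsilon(u)=2\int_0^{t_2}(1-e^{-s})\big(\beta_s(u)-r(u)e^{-us}\big)^2ds .
\]
Then \eqref{eq_ito} gives $\E W_i\hat W_i\ge\int(r^2/u-\varepsilon/2)\,d\sigma_i$. Since $\E W_i^2+\E\hat W_i^2=\int(1+r^2)u^{-1}d\sigma_i$,
\[
\E(W_i-\hat W_i)^2\le d_i:=\int(v+\varepsilon)\,d\sigma_i .
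\]
Jensen's inequality gives $\ell_i\le\ln d_i$. Appendix~\ref{app_B} shows that
\begin{equation}\label{eq_scalar}
\theta\big(v(u)+\varepsilon(u)-1\big)-\ln v(u)\le(1-\theta)(u-1)\qquad\text{for all }u>0 .
\end{equation}
Integrating \eqref{eq_scalar} against $\sigma_i$ gives the second condition in \eqref{eq_triple}. This proves Proposition~\ref{prop_genie}.

\section{Proof of Inequality \eqref{eq_scalar}}\label{app_B}
From $3.92<x_0<3.922$ and \eqref{eq_times},
\[
0.2031<\theta<0.2033,\qquad 2.46<m<2.461,\qquad 2.26<t_1<2.27,\qquad 0.098<2t_2<0.1 .
\]
The functions $r$ and $\beta_s$ are convex and decreasing in $u$, equal to $1$ at $u=0$, and equal to $0$ at $u=1$. Hence $\beta_s$ and $re^{-us}$ both lie between $0$ and $1-u$. For $u\le1$ both are at least $1-3u$, because $\beta_s'(0)>-1.03$ and $re^{-us}\ge1-(m+s)u$. For $u\ge1$ both have absolute value at most $1/(1-e^{-s})$. Since $2\int_0^{t_2}(1-e^{-s})\,ds\le t_2^2$, we get
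\begin{equation}\label{eq_eps}
\varepsilon\le0.0025(u-1)^2\ \ (u>0),\qquad \varepsilon\le0.01u^2\ \ (u\le1),\qquad \varepsilon\le0.1(u-1)\ \ (u\ge1).
\end{equation}
Let $\phi(x)=x-1-\ln x$. Using $\ln(1/\theta)=2(1-\theta)$ and the definition of $v$, we can write \eqref{eq_scalar} in either of the equivalent forms
\begin{align}
\phi(\theta v)+\theta\varepsilon&\le(1-\theta)u,\label{eq_f1}\\
-\ln(1-r^2)-\frac{\theta r^2}u+\theta\varepsilon&\le\phi(u)-\frac{\theta(u-1)^2}u .\label{eq_f2}
\end{align}

\emph{Case $0<u\le1/3$.} We have $\theta v=\frac{1+r}2\cdot\frac{1-r}{mu}$ and $1+r=e^{-2t_2u}+e^{-(t_1+2t_2)u}$. Both factors are at most $1$. The first is at least $e^{-mu/2}$, by the inequality of arithmetic and geometric means. So is the second, because $1-e^{-x}\ge xe^{-x/2}$. Hence the left side of \eqref{eq_f1} is at most
\[
e^{-mu}-1+mu+0.01\,\theta u^2 .
\]
This function is convex and vanishes at $u=0$. At $u=1/3$ it is less than $0.262$, while $(1-\theta)/3>0.265$. Thus \eqref{eq_f1} holds.

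\emph{Case $1/3\le u\le1$.} Comparing power series in $1-u$ gives $\phi(u)\ge\frac{3(1-u)^2}{2(1+2u)}$. The inequality
\[
\frac3{2(1+2u)}-\frac\theta u\ge0.283
\]
holds at both endpoints. After clearing denominators it says that a concave quadratic is nonnegative, so it holds throughout. The right side of \eqref{eq_f2} is therefore at least $0.283(1-u)^2$.

On the other hand, $r(1/3)<0.424$ and $r(1/2)<0.26$. Hence $-\ln(1-r^2)\le1.103\,r^2$. By convexity, $r\le0.636(1-u)$ on $[\frac13,\frac12]$ and $r\le0.52(1-u)$ on $[\frac12,1]$. It follows that
\[
\Big(1.103-\frac\theta u\Big)r^2\le\max\{0.697\cdot0.636^2,\ 0.9\cdot0.52^2\}\,(1-u)^2\le0.282(1-u)^2 .
\]
Since $\theta\varepsilon\le0.001(1-u)^2$, \eqref{eq_f2} holds.

\emph{Case $u\ge1$.} The function $y(u)=-\ln(1+r)=2t_2u-\ln(1+e^{-ut_1})$ is concave and increasing. It satisfies $y(1)=0$ and $y'(1)=2t_2+t_1/(1+e^{t_1})<0.32$. We have $-\ln(1-r^2)=g(y)$, where $g(y)=y-\ln(2-e^{-y})$ and $0\le g'(y)\le\min\{1,2y\}$. Moreover,
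\[
\frac d{du}\,g\big(0.32(u-1)\big)\le0.32\min\{1,\,0.64(u-1)\}\le0.32\cdot1.64\,\frac{u-1}u\le0.53\,\phi'(u).
\]
Therefore $-\ln(1-r^2)\le0.53\,\phi(u)$.

Next, $\varepsilon\le0.11(u-1)^2/u$. This follows from the first bound of \eqref{eq_eps} for $u\le11$ and from the third for $u\ge11$. Since $(u-1)^2/u\le2\phi(u)$ for $u\ge1$,
\[
\theta\varepsilon+\frac{\theta(u-1)^2}u\le2.22\,\theta\,\phi(u)\le0.46\,\phi(u).
\]
Adding the two estimates proves \eqref{eq_f2}.

\end{document}
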